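# THE MINIMAX COST OF LAGS IN TIME SERIES BINARY CHOICE

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how well a binary time series can be forecast relative to the best linear classification rule built from $u$ explanatory variables and $v$ lagged outcomes. The series is exponentially strong mixing and its lags are not collinear. No probability model is assumed, the lags may lie anywhere in the past, and their coefficients need not decay. With $N$ observations, the minimax excess classification error is $\{(u+\min(v^{1/2},N^{1/3}))/N\}^{1/2}$. Thus $v$ lags cost no more than $\sqrt v$ ordinary regressors, and rules with arbitrarily many lags can be matched at rate $N^{-1/3}$. A single forecaster attains the rate for every $u$ and $v$. The matching lower bound holds in a dynamic binary choice model with one Gaussian exogenous variable and a mixing rate that does not depend on $N$ or $v$.

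## 1. INTRODUCTION

Let $(y_t,x_t)$ be a stationary time series in which $y_t\in\{0,1\}$ records a choice and $x_t\in\mathbb R^K$ holds explanatory variables known when that choice is forecast. Dynamic binary choice models (de Jong and Woutersen, 2011) and the maximum score method (Manski, 1975) lead to forecasts $I[U_t(b)>0]$ based on an index

$$U_t(b)=b_0+\gamma'x_t+\sum_{j\ge1}\rho_jy_{t-j},\qquad b=(b_0,\gamma,\rho).\tag{1}$$

Jiang and Tanner (2010) asked how closely one can approach the best such rule when the model behind it may be wrong and the candidate variables are numerous. Their answer treats the two kinds of variables very differently. The number of candidate exogenous variables may be any power of the sample size $N$. The longest lag $J$ multiplies the convergence rate and must be $o(N^{1/2}/\ln N)$. They attribute this restriction to the dependence that long lags create.

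This raises the question of what a lag really costs. The natural hope is that it costs no more than any other regressor. We show that it costs much less, and we find the exact exponent. The number of lags enters the excess risk through its fourth root, until the cost reaches $N^{-1/3}$. Further lags then cost nothing. Consequently, no sparsity condition on the lags is needed for consistency.

## 2. FORMULATION AND MINIMAX RISK

The risk of a linear rule is

$$R(b)=E\,|y_t-I[U_t(b)>0]|.$$

Write $x_t'=(x_{1t},x_{2t}')$ with $x_{1t}$ scalar, and normalize $|\gamma_1|=1$ as in Horowitz (1992). For a constant $C\ge1$, the scope of comparison is

$$H(u,v)=\{b:\ |\gamma_1|=1,\ |b|_\infty\le C,\ |\gamma|_0\le u,\ |\rho|_0\le v\},$$

where $|\cdot|_0$ counts nonzero components. The positions of the selected lags are unrestricted, so they may precede the start of the sample. We write $H(u,\infty)$ for the union over all finite $v$.

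A *forecaster* $\hat y_{N+1}$ is a possibly randomized $\{0,1\}$-valued function of $(y_t,x_t)_{t=1}^N$ and $x_{N+1}$. The minimax excess risk is

$$\mathcal M_N(u,v)=\inf_{\hat y}\ \sup_P\Big\{P(\hat y_{N+1}\ne y_{N+1})-\inf_{b\in H(u,v)}R(b)\Big\},$$

where $P$ ranges over the laws satisfying the assumptions of Section 3. Define

$$\delta_N(u,v)=\sqrt{\frac{u+\min(v^{1/2},\,N^{1/3})}{N}}.\tag{2}$$

Suppose that $K$ grows at most polynomially in $N$, and that the constants in the assumptions are fixed, with the mixing time at least an absolute constant $\tau_0$. Theorems 1 and 2 give

$$c\,\delta_N(u,v)\ \le\ \mathcal M_N(u,v)\ \le\ (\ln N)^{c'}\,\delta_N(u,v)\tag{3}$$

for large $N$, uniformly over $1\le u\le\min(K,N)$ and $0\le v\le\infty$.

For comparison, the bound of Jiang and Tanner (2010) has order $N^{-1/2}(J+1)(u+v)\ln N$. Since $J\ge v$, it tends to zero only if $v=o(N^{1/4})$. With i.i.d. data and $u+v$ ordinary regressors, the optimal rate is $\sqrt{(u+v)/N}$ up to logarithms (Devroye, Györfi, and Lugosi, 1996, Chs. 12 and 14). Rate (2) is polynomially faster than both when lags predominate.

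The following heuristic explains the exponents. In an index with $v$ lags, some short stretch of lags affects the sign with probability only about $v^{-1/2}$. Without that stretch, the older lags are almost independent of the outcome and merely randomize the forecast. Distant lags therefore help only on an event of probability $p\approx v^{-1/2}$. Learning $v$ coefficients on that event costs $\sqrt{pv/N}$, and ignoring it costs $p$. The two costs agree at $v=N^{2/3}$.

Our criterion differs in one respect from that of Jiang and Tanner. They bound $R(\hat b)$, with high probability, for a fitted linear rule. Our upper bound concerns the probability of misforecasting the next observation, and the forecaster attaining it is not itself linear. Our lower bound applies both to this probability and to $E\,R(\hat b)$.

## 3. NOTATION AND ASSUMPTIONS

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times up to $t$ and events $B$ determined by times from $t+k$ on.

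**Assumption 1.** The series is strictly stationary, and $\alpha(k)\le e^{-k/\tau}$ for all $k\ge1$, where $\tau\ge1$.

Since $\alpha(k)\le1/4$, every exponential mixing rate can be written in this form.

**Assumption 2.** For some $\kappa\in(0,1/2]$ and all finitely supported $a$,
$$\operatorname{Var}\Big(\sum_ja_jy_{t-j}\Big)\ge\kappa^2\sum_ja_j^2 .$$

This is the usual eigenvalue condition against collinear lags. Under Assumption 1 the spectral density of $y_t$ is analytic. By Kolmogorov's interpolation formula, Assumption 2 then holds for some $\kappa$ unless $y_t$ can be recovered exactly by linear interpolation from its other values. It replaces Jiang and Tanner's one-sided condition that $y_t$ is not perfectly predictable.

**Assumption 3.** For some $S\ge1$, the conditional density of $x_{1t}$ given $x_{2t}$ and $(y_s,x_s)_{s<t}$ is at most $S$, and $E|x_{1t}|\le S$.

**Assumption 4.** $|x_{2t}|_\infty\le1$.

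The density bound and Assumption 4 are taken from Jiang and Tanner (2010). They allow coefficients to be rounded. The added moment bound allows an intercept to be truncated.

Set

$$D=\lceil\max(N,K,S,C,8)\rceil,\qquad \Lambda=(\tau/\kappa)\ln D,\qquad q=\lceil10\tau\ln D\rceil,$$

where $\lceil\cdot\rceil$ rounds upward. Then $\Lambda\ge4$ and $\alpha(q)\le D^{-10}$. The letters $c,c',c_1$ denote positive absolute constants, and $c$ may change from line to line. **We write $A\lesssim B$ when $A\le\Lambda^cB$.** The *grid* is $\mathbb G=D^{-4}\mathbb Z\cap[-D^4,D^4]$.

## 4. RISK MINIMIZATION WITH UNLIMITED LAGS

### 4.1. Reduction of the Scope

The scope $H(u,\infty)$ has infinitely many parameters. We reduce it in two steps, under Assumptions 1–4. Both steps are used only in the analysis.

Call $b$ a *grid rule with memory $L$* if its coefficients lie in $\mathbb G$, if $\rho_j=0$ for $j>L$, and if it meets the constraints of $H(u,L)$ except possibly the bound $C$ on the intercept.

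**PROPOSITION 1** (Short memory). *For every $b\in H(u,\infty)$ and $1\le L\le N$, there is a grid rule $\tilde b$ with memory $L$ such that*

$$R(\tilde b)-R(b)\lesssim L^{-1/2}.$$

*If $b\in H(u,v)$ and $L\ge(v+1)q$, the right side may be replaced by $N^{-1}$.*

Balancing $L^{-1/2}$ against the classical estimation error $\sqrt{L/N}$ would give only $N^{-1/4}$. To reach (2), we replace the linear rule by a nonlinear one that has essentially the same risk and is much easier to approximate.

A *program of length $n$* is a list of $n$ instructions. Each computes a new variable, either $a_1z_1+a_2z_2$ or $I[z_1>0]$. Here $a_1,a_2\in\mathbb G$, and $z_1,z_2$ are earlier variables or components of $(1,x_t',y_{t-1},\dots,y_{t-N})$. The value $g_t$ of a program $g$ is its last variable, truncated to $[-1,1]$. There are at most $(D+n)^{cn}$ programs of length $n$.

**PROPOSITION 2** (A simpler rule with the same risk). *Let $\tilde b$ be a grid rule with memory $L\le N$. There are a randomized forecast $f_t$ and random $\{0,1\}$-valued programs $f^{(0)},f^{(1)},\dots$, with randomization independent of the series, such that*

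$$|P(f_t\ne y_t)-R(\tilde b)|\lesssim N^{-1}.$$

*Whenever $2^m\le2N$, the program $f^{(m)}$ has length $\lesssim u+2^m$, and*

$$P(f^{(m)}_t\ne f_t)\lesssim\epsilon_m,\qquad 
\epsilon_m=\begin{cases}2^{-m/2},&2^m<L,\\ 2^{-m},&2^m\ge L.\end{cases}\tag{4}$$

The linear rule itself need not have property (4). A majority vote of $L$ independent lags, for example, is poorly approximated by any function of $o(L)$ of them. The forecast $f_t$ may often disagree with the linear rule, while making errors at the same rate.

### 4.2. Risk Performance of an Aggregated Forecaster

Give prior mass $2^{-n}$ to the programs of length $n$, divided equally among them, and call the resulting prior $p$. Let the inverse temperature $\psi$ range over $\{2^{-i}:i\ge1\}$, with prior mass $\psi$. In round $t$, compute

$$a_t=\sum_{g,\psi}p(g)\,\psi^2g_t\prod_{s=1}^{t-1}(1+\psi r_sg_s),\qquad r_s=\operatorname{sign}(y_s-a_s),\tag{5}$$

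and forecast 1 with probability $\min\{1,\max(0,a_t)\}$. Lags dated before the first round are set to zero. As in a Gibbs posterior, the weights depend on past performance and involve no likelihood.

To forecast $y_{N+1}$, draw $n$ uniformly from $\{1,\dots,N\}$ and start the procedure at time $N+2-n$, so that time $N+1$ is its $n$th round. Call the result $\hat y_{N+1}$. The construction uses only $N$, $K$, and $D$.

**THEOREM 1** (Performance with unlimited lags). *Under Assumptions 1–4, for all $1\le u\le K$ and $0\le v\le\infty$,*

$$P(\hat y_{N+1}\ne y_{N+1})-\inf_{b\in H(u,v)}R(b)\le\Lambda^c\,\delta_N(u,v).$$

*The same bound holds for the expected error frequency of procedure (5) over its first $N$ rounds.*

The forecaster adapts to $u$, $v$, $\tau$, and $\kappa$. For fixed $u$ it comes within $N^{-1/3}$, up to logarithms, of every linear rule in $H(u,\infty)$.

## 5. OPTIMALITY OF THE RATE

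### 5.1. A Mixing Model in Which Distant Lags Matter

For a lower bound, $L$ lags must jointly help to forecast $y_t$ while the mixing time stays bounded as $L$ grows. We let the lags act through a rapidly oscillating function, so that each unobserved outcome destroys a fixed fraction of the signal. Define

$$h(w)=\cos\Big(\frac{\pi w}2\Big)\Big\{\frac{\sin(\pi w/8)}{\pi w/8}\Big\}^2,\qquad h(0)=1.$$

For $\rho\in\{-1,1\}^L$, let $W_t=\sum_{j=1}^L\rho_jy_{t-j}$. Take $x_{2t}=0$, let $x_{1t}$ be standard normal and independent of the past, and let

$$P(y_t=1\mid x_t,\ \text{past})=\tfrac12\{1+\theta\,\operatorname{sign}(x_{1t})\,h(W_t)\}.\tag{6}$$

A stationary version $P_\rho$ is constructed as follows. Let the $y_t$ be i.i.d. fair bits. Given the whole sequence $y$, let the $\xi_t\in\{-1,1\}$ be independent with means $\theta h(W_t)$. Put $x_{1t}=(2y_t-1)\xi_t|Z_t|$, where the $Z_t$ are further independent standard normals. Given the past, $y_t$ is fair and independent of $\xi_t$. Hence $x_{1t}$ has the stated law and (6) holds. Assumptions 2–4 hold with $\kappa=1/2$ and $S=1$.

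**PROPOSITION 3** (Mixing uniformly in the number of lags). *There are absolute constants $\theta_0\in(0,0.01]$ and $\tau_0$ with the following property. For every $L$ and $0<\theta\le\theta_0$, at least three quarters of the laws $P_\rho$ satisfy Assumption 1 with $\tau=\tau_0$.*

### 5.2. Risk Performance of Arbitrary Forecasters

**THEOREM 2** (Minimax lower bound). *Let $\tau\ge\tau_0$, $1\le u\le\min(K,N)$, and $0\le v\le\infty$. For every forecaster there is a law satisfying Assumptions 1–4 under which*

$$P(\hat y_{N+1}\ne y_{N+1})-\inf_{b\in H(u,v)}R(b)\ge c\,\delta_N(u,v).$$

*The same holds with $E\,R(\hat b)$ in place of the error probability, for every estimator $\hat b$ of a linear rule.*

## 6. DISCUSSION

Under exponential mixing, $v$ lags have the statistical cost of $\min(v^{1/2},N^{1/3})$ ordinary regressors. This is far below their number, but it still grows polynomially, even though the dependence decays exponentially.

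Risk bounds for misspecified time series forecasts have also been given by Jiang (2009), Alquier and Wintenberger (2012), and Brownlees and Llorens-Terrazas (2024). For independent data, Chen and Lee (2018) and Abramovich and Grinshtein (2019) treat sparse linear classification. We know of no earlier bound for the present problem whose dependence on the number of lags is below $\sqrt{v/N}$.

Two works address long memory more directly. Sharan, Kakade, Liang, and Valiant (2018) show that a window of length $L$ loses $O(L^{-1/2})$ when past and future have bounded mutual information. Their predictor is an unrestricted function of the window, and their sample size requirement is exponential in $L$. Proposition 1 is an analog for linear rules under strong mixing. Aggarwal (2026) finds the minimax log-loss regret in a correctly specified logistic model with infinitely many lags of independent inputs and a known summable envelope on the coefficients.

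Several of our tools are borrowed. The product update in (5) is from Cesa-Bianchi, Mansour, and Stoltz (2007), the prior on $\psi$ follows Koolen and van Erven (2015), and the analysis is a betting argument in the style of Orabona and Pál (2016). Chaining for sequential prediction is due to Cesa-Bianchi and Lugosi (1999). Averaging over starting points is used for stationary chains by Han, Jana, and Wu (2021). Lemma A.2 is a Littlewood–Offord inequality (see Rao, 2019, for Markov chains), and its last step adapts the concentration technique of Chen and Shao (2004). The bilinear estimate in the proof of Theorem 2 is a variant of the argument in Chor and Goldreich (1988). The main new steps are the constructions behind Propositions 2 and 3.

Some questions remain open.

1. We do not know whether an estimator that must output a linear rule can attain (2) for $R(\hat b)$.
2. Procedure (5) is not computationally practical, and the power of $\Lambda$ has not been optimized.
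3. Proposition 3 concerns strong mixing. The minimax rate under exponential $\beta$-mixing may be faster.
4. We have not determined the rate when Assumption 2 fails.

## APPENDIX

We use the standard covariance inequality for two σ-fields with strong mixing coefficient $a$. Variables measurable with respect to them have absolute covariance at most $a$ if they take values in $[0,1]$, and at most $4a$ if they take values in $[-1,1]$.

**LEMMA A.1** (Decoupling). *Let the σ-fields $\mathcal A$ and $\mathcal B$ have strong mixing coefficient at most $a\in(0,1]$. Let $X,Z$ be $\mathcal A$-measurable with $|Z|\le1$. Let $V$ be $\mathcal B$-measurable, and let $V'$ be a copy of $V$ independent of $\mathcal A$. For every monotone $\phi:\mathbb R\to[0,1]$,*

$$|EZ\phi(X+V)-EZ\phi(X+V')|\le6\sqrt a.$$

**Proof.** It suffices to obtain $3\sqrt a$ when $Z\ge0$ and $\phi$ is nondecreasing. Adjoining an independent uniform variable to $\mathcal B$ leaves the coefficient unchanged. We may therefore write $V=F^{-1}(\eta)$, where $F^{-1}$ is the quantile function and $\eta$ is uniform and $\mathcal B$-measurable.

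Put $\Psi_0=0$, $\Psi_m=1$, and $\Psi_i=\phi(X+F^{-1}(i/m))$ for $0<i<m$. When $(i-1)/m<\eta\le i/m$, we have $\Psi_{i-1}\le\phi(X+V)\le\Psi_i$. Apply the covariance inequality to each of these $m$ events. It shows that $EZ\phi(X+V)$ lies within $ma$ of the interval

$$\Big[\frac1m\sum_{i=1}^mEZ\Psi_{i-1},\ \frac1m\sum_{i=1}^mEZ\Psi_i\Big].$$

This interval has length at most $1/m$ and contains $EZ\phi(X+V')$. Take $m=\lceil a^{-1/2}\rceil$. ■

A *gap* is a set of $q$ consecutive lags. Its *weight* is the sum of $|\rho_j|$ over those lags. Until the proof of Theorem 1 we fix $t$ and omit it from the indexes.

**LEMMA A.2** (A gap that rarely matters). *There is an integer $B\lesssim1$ with the following property. Let $U$ be an index (1) with $|\gamma_1|=1$ and finitely many nonzero coefficients. Let $\mathcal J\subset\{1,\dots,N\}$ be an interval of $MB$ lags, $M\ge1$, on which $\rho_j\in\mathbb G\cap[-C,C]$. Then $\mathcal J$ contains a gap whose weight $w$ satisfies*

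$$\sup_zP(|U-z|\le w)\lesssim M^{-1/2}.$$

**Proof.** By Assumption 3, $U$ has no atoms. We may thus assume that every gap in $\mathcal J$ has positive weight. Put

$$\eta=\kappa^2/(12\tau),\qquad n=\lceil23\eta^{-1}\ln D\rceil,\qquad B=(2n+3)q,$$

and divide $\mathcal J$ into $M$ stretches of length $B$.

*Step 1: a positive covariance in each stretch.* In a given stretch, let $I_r$ be the central $(2r+1)q$ lags, and let $\sigma_r^2=\sum_{j\in I_r}\rho_j^2$. Then $D^{-8}\le\sigma_0^2\le\sigma_n^2\le D^3$. Since $(1+\eta)^n>D^{11}$, some $r<n$ has $\sigma_{r+1}^2\le(1+\eta)\sigma_r^2$.

Let $Q$ and $Y$ be the sums of $\rho_j(y_{t-j}-Ey_t)$ over $I_r$ and $I_{r+1}$, respectively. The absolute autocovariances of $y_t$ sum to at most $3\tau$. With Assumption 2, this gives

$$E(Y-Q)^2\le3\tau\eta\sigma_r^2=\kappa^2\sigma_r^2/4\le EQ^2/4.$$

Hence $EQY\ge EQ^2/2\ge\kappa^2\sigma_r^2/2$. Also $|Q|,|Y|\le\sqrt{2B}\,\sigma_r$.

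*Step 2: a common scale.* The selected values $\sigma_r$ fall into $O(\ln D)$ dyadic ranges. Some range $[\sigma,2\sigma]$ therefore contains those of $m$ stretches, where $M\lesssim m$. Keep these stretches, and divide $U$ and their variables by $3\sqrt B\,\sigma$. Then

$$|Q_i|,|Y_i|\le1,\qquad EQ_i=0,\qquad EQ_iY_i\ge\nu:=\kappa^2/(18B),\qquad i=1,\dots,m.$$

The gap $I_0$ of any retained stretch has rescaled weight at most 1. It remains to show that $P(|U-z|\le1)\lesssim m^{-1/2}$ for every $z$.

*Step 3: anticoncentration.* Define $\phi$ by $\phi(-\infty)=0$ and $\phi'(x)=e^{-\nu|x-z|/2}$. Then $0\le\phi\le4/\nu\lesssim1$. For $|s|\le1$,

$$|\phi(x)-\phi(x-s)-s\phi'(x)|\le\phi'(x)\int_0^1(e^{\nu r/2}-1)\,dr\le\tfrac\nu2\,\phi'(x).$$

Since $\phi'\le1$, it follows that

$$\frac{m\nu}2\,\phi'(U)\le\phi(U)\sum_iQ_i-\sum_iQ_i\phi(U-Y_i)+\Big|\sum_i(Q_iY_i-EQ_iY_i)\Big|.\tag{A.1}$$

Variables from different stretches are more than $q$ periods apart. Both $\sum_iQ_i$ and $\sum_iQ_iY_i$ therefore have variance at most $m+4m^2D^{-10}\le2m$. The first and third terms on the right of (A.1) thus have expectations $\lesssim\sqrt m$.

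For the second term, write $U-Y_i=X+V$, where $V$ collects the lags older than those in $Y_i$. Both $X$ and $V$ are more than $q$ periods away from $Q_i$, on opposite sides. Use Lemma A.1 to replace $V$ by an independent copy, and integrate that copy out. The covariance inequality, applied to $Q_i$ and the resulting function of $X$, then gives $|EQ_i\phi(U-Y_i)|\lesssim D^{-5}$.

Thus $E\phi'(U)\lesssim m^{-1/2}$. Finally, $\phi'\ge e^{-1/2}$ on $[z-1,z+1]$. ■

**Proof of Proposition 1.** Round $b_0,\gamma,\rho_1,\dots,\rho_N$ toward zero to the grid. The index moves by at most $3D^{-3}$ and has density at most $S$, so the risk changes by $O(D^{-2})$. Call the new index $U$.

If $b\in H(u,v)$ and $L\ge(v+1)q$, then $\{1,\dots,L\}$ contains a gap of weight $w=0$. Otherwise we may assume $L\ge B$, since the claim is trivial for smaller $L$. Lemma A.2 then gives a gap in $\{1,\dots,L\}$ with $P(|U|\le w)\lesssim L^{-1/2}$.

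Write $U=X+G+V$, where $G$ is the contribution of the gap and $V$ is that of the older lags. Deleting $G$ changes the forecast only if $|U|\le w$. By Lemma A.1 with $Z=1-2y_t$, replacing $V$ by an independent copy then changes the risk by $O(D^{-5})$. The resulting risk is an average of the risks of the rules $I[X+z>0]$, so some constant $z$ does at least as well.

Truncate the new intercept to $[-D^4,D^4]$. This changes the forecast with probability at most $(S+CK+CN)/D^4\le3D^{-2}$, by Markov's inequality. Rounding the intercept to the grid costs another $O(D^{-2})$. ■

**Proof of Proposition 2.**

*Step 1: construction.* Let $\bar k$ be the largest $k\ge0$ with $2^kB\le L$, or zero if there is none. Let $U_{\bar k}$ be the index of $\tilde b$. For $k=\bar k,\dots,1$, apply Lemma A.2 to $U_k$ and the lags in $(2^{k-1}B,2^kB]$. This gives a $k$th gap, of weight $w_k$, and a decomposition

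$$U_k=U_{k-1}+G_k+V_k,\qquad \sup_zP(|U_k-z|\le w_k)\lesssim2^{-k/2}.\tag{A.2}$$

Here $G_k$ is the contribution of the gap, so $|G_k|\le w_k$, and $V_k$ is that of the older lags in $U_k$. Each $U_k$ uses at most $2^{k+1}B$ lags.

Put $s_k=\sum_{j>k}w_j$ and $\mathcal I_k=(-s_k,s_k]$. Let $\zeta_k$ be a sum of mutually independent copies of $V_{k+1},\dots,V_{\bar k}$. In particular, $\zeta_{\bar k}=0$ and $\mathcal I_{\bar k}$ is empty. For each $k$, prepare an i.i.d. sequence of draws of $\zeta_k$, independently of the series and of the other sequences.

The forecast $f$ starts at level $\bar k$. At level $k$ it proceeds as follows.

1. It takes the first draw $\zeta$ in the $k$th sequence for which $U_k+\zeta\notin\mathcal I_k$. If there is none, it outputs 0.
2. If $k\ge1$ and $U_k-G_k+\zeta\notin\mathcal I_{k-1}$, it moves to level $k-1$.
3. Otherwise it stops and outputs $I[U_k+\zeta>0]$.

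Because $s_{k-1}=s_k+w_k$, for every $\zeta$ we have

$$U_k-G_k+\zeta\notin\mathcal I_{k-1}\ \Longrightarrow\ U_k+\zeta\notin\mathcal I_k\ \text{ and }\ I[U_k+\zeta>0]=I[U_k-G_k+\zeta>0].\tag{A.3}$$

*Step 2: the probability of reaching a level.* Define

$$\pi_k(z)=P(z+\zeta_k\notin\mathcal I_k),\qquad e_k(y,z)=(1-y)P(z+\zeta_k>s_k)+yP(z+\zeta_k\le-s_k).$$

For $k\ge1$, define $\pi_k^-$ and $e_k^-$ in the same way, with $\zeta_k$ unchanged and $s_{k-1}$ in place of $s_k$. Set $e_0^-=0$. Averaging $\pi_k^-(z+V_k')$ over an independent copy $V_k'$ of $V_k$ gives $\pi_{k-1}(z)$, and likewise for $e_k^-$.

Let $\mathcal A_k$ be generated by the observations more recent than gap $k+1$, and let $\mathcal A_{\bar k}$ be generated by the whole series. Each function above is a sum of two monotone functions of $z$, and $U_k-G_k=U_{k-1}+V_k$. For $\mathcal A_{k-1}$-measurable $Z\in[0,1]$, Lemma A.1 therefore gives

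$$EZ\pi_k^-(U_k-G_k)=EZ\pi_{k-1}(U_{k-1})+O(D^{-5}),\tag{A.4}$$

$$Ee_k^-(y_t,U_k-G_k)=Ee_{k-1}(y_t,U_{k-1})+O(D^{-5}).\tag{A.5}$$

Let $E_k$ be the event that level $k$ is reached. We claim that, for every $\mathcal A_k$-measurable $Z\in[0,1]$,

$$E\{Z\,I[E_k]\}=EZ\pi_k(U_k)+O\{(\bar k-k)D^{-5}\}.\tag{A.6}$$

This holds at $k=\bar k$. Given the series and $E_k$, the probability of moving down is $\pi_k^-(U_k-G_k)/\pi_k(U_k)$, by (A.3), where $0/0=0$. This ratio is $\mathcal A_k$-measurable and lies in $[0,1]$. To obtain (A.6) at level $k-1$, apply it at level $k$ to $Z$ times the ratio, and then use (A.4).

*Step 3: the risk.* Given the series and $E_k$, the probability of stopping at level $k$ with a wrong forecast is, by (A.3),

$$\{e_k(y_t,U_k)-e_k^-(y_t,U_k-G_k)\}/\pi_k(U_k).$$

Take this ratio as $Z$ in (A.6) and sum over $k$. By (A.5), the sum telescopes to $Ee_{\bar k}(y_t,U_{\bar k})=R(\tilde b)$, with error $\lesssim D^{-5}$. Taking $Z=I[\pi_k(U_k)=0]$ shows that the probability of reaching a level with no acceptable draw is also $\lesssim D^{-5}$. This proves the first assertion.

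*Step 4: approximation.* By (A.6), the probability of stopping at level $k\ge1$ is, up to an error $\lesssim D^{-5}$,

$$P(U_k+\zeta_k\notin\mathcal I_k,\ U_k-G_k+\zeta_k\in\mathcal I_{k-1}).$$

On this event, $U_k+\zeta_k$ lies in one of two fixed intervals of length $2w_k$. Since $\zeta_k$ is independent of $U_k$, (A.2) bounds the probability by $\lesssim2^{-k/2}$.

Again by (A.6), the probability of reaching level $k$ and rejecting its first $2^m$ draws is, up to the same error,

$$E\,\pi_k(U_k)\{1-\pi_k(U_k)\}^{2^m}\le2^{-m}.$$

Let $f^{(m)}$ use the same draws as $f$, but start at level $\min(m,\bar k)$ and output 0 if it ever rejects the first $2^m$ draws at a level. It agrees with $f$ unless $f$ stops above level $m$ or rejects the first $2^m$ draws at some level. Summing the two preceding bounds over levels proves (4), because $m<\bar k$ implies $2^m<L$.

For fixed draws, all constants in $f^{(m)}$ lie in $\mathbb G$. Each level needs $O(u+2^mB)$ instructions to compute its two indexes and $O(2^m)$ for comparisons and Boolean operations. There are $O(\ln D)$ levels, so the length is $\lesssim u+2^m$. ■

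**Proof of Theorem 1.** By stationarity, $P(\hat y_{N+1}\ne y_{N+1})$ equals the expected error frequency of (5) over $N$ rounds. This frequency is at most $N^{-1}E\sum_{t=1}^N|y_t-a_t|$.

*Step 1: an inequality for every sample path.* Let

$$\Phi_t=\sum_{g,\psi}p(g)\,\psi\prod_{s=1}^t(1+\psi r_sg_s).$$

Then $\Phi_0=1$ and $\Phi_t-\Phi_{t-1}=r_ta_t\le r_ty_t\le1$. Hence $0\le\Phi_N\le N+1$ and $-\sum_tr_ta_t\le1$. Retain a single term of $\Phi_N$ and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. This gives, for all $g$ and $\psi$,

$$\sum_tr_tg_t\le\psi\sum_tg_t^2+\frac1\psi\ln\frac{N+1}{p(g)\psi}.\tag{A.7}$$

Since $|y_t-a_t|=r_t(y_t-a_t)$, any finite collection of programs $g^{(m)}$ satisfies

$$\sum_t|y_t-a_t|\le\sum_t\Big|y_t-\sum_mg_t^{(m)}\Big|+\sum_m\sum_tr_tg_t^{(m)}+1.\tag{A.8}$$

*Step 2: choice of programs.* We may assume $u\le N$, since otherwise the theorem is trivial. Fix $b\in H(u,v)$ and set

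$$L=\min\{(v+1)q,\ \lfloor N^{2/3}\rfloor\}.$$

Whichever term is smaller, Proposition 1 gives a grid rule with $R(\tilde b)-R(b)\lesssim L^{1/4}N^{-1/2}$. Apply Proposition 2 to $\tilde b$.

Let $\bar m$ be the least integer with $2^{\bar m}\ge\max(L,\sqrt N)$. Put $g^{(0)}=f^{(0)}$ and $g^{(m)}=f^{(m)}-f^{(m-1)}$ for $1\le m\le\bar m$. With $d_m=u+2^m$, the count of programs gives $\ln\{1/p(g^{(m)})\}\lesssim d_m$.

The zeros inserted before the first round affect these programs only for $t\le L$. For $t>L$, with $\epsilon_{-1}=1$, Proposition 2 gives

$$E\{g_t^{(m)}\}^2\lesssim\epsilon_{m-1},\qquad E|y_t-f_t^{(\bar m)}|-R(\tilde b)\lesssim N^{-1/2}.$$

Here the expectations include the randomization of the programs.

*Step 3: summation.* In (A.7), choose $\psi$ within a factor of two of $\min\{1/2,(d_m/(N\epsilon_{m-1}))^{1/2}\}$. Then $\ln(1/\psi)\lesssim1$, and

$$E\sum_tr_tg_t^{(m)}\lesssim\sqrt{Nd_m\epsilon_{m-1}}+d_m+L.$$

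By (4), $d_m\epsilon_{m-1}\le u+2\sqrt L$. Since $u\le N$ and $L\le N^{2/3}$, we also have $d_m+L\le c\{N(u+\sqrt L)\}^{1/2}$. There are $O(\ln D)$ values of $m$, so (A.8) yields

$$\frac1NE\sum_t|y_t-a_t|-R(b)\lesssim\sqrt{\frac{u+\sqrt L}N}\lesssim\delta_N(u,v).$$

The bound is uniform over $b\in H(u,v)$. ■

For the remaining proofs, let $\mu$ be the law of $\pm\pi/2+\omega'+\omega''$, where the sign is fair, $\omega'$ and $\omega''$ are uniform on $[-\pi/8,\pi/8]$, and all three are independent. It is supported on $\pi/4\le|\omega|\le3\pi/4$, has density at most $2/\pi$, and satisfies

$$h(w)=\int e^{i\omega w}\mu(d\omega).\tag{A.9}$$

Also $\sum_{w\in\mathbb Z}|h(w)|\le8$. The shifted binomial variable $W_t$ has no atom larger than $L^{-1/2}$, so

$$Eh(W_t)^2\le E|h(W_t)|\le8L^{-1/2}.\tag{A.10}$$

Set $\rho_j=0$ for $j\notin\{1,\dots,L\}$ and $\lambda=\cos(\pi/8)$. We write $\operatorname{Av}_\rho$ for the uniform average over $\{-1,1\}^L$.

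**LEMMA A.3** (Cancellation from random signs). *Let $(\eta_t)$ be a finitely supported real sequence. Let $t_*$ be the first or the last point of its support, and suppose $\pi/4\le|\eta_{t_*}|\le3\pi/4$. For $I\subset\{t_*-L,\dots,t_*-1\}$ and any constants $a_s$,*

$$\operatorname{Av}_\rho\prod_{s\in I}\Big|\cos\Big(a_s+\frac12\sum_t\rho_{t-s}\eta_t\Big)\Big|\le\lambda^{|I|}.$$

**Proof.** Take $s=\max I$ if $t_*$ is the first point, and $s=\min I$ if it is the last. The sign $\rho_{t_*-s}$ appears in factor $s$ and in no other factor. The average of $|\cos(a\pm\eta_{t_*}/2)|$ over this sign is at most

$$\{(1+\cos2a\,\cos\eta_{t_*})/2\}^{1/2}\le\lambda.$$

Remove that factor and repeat. ■

**Proof of Proposition 3.** Define

$$\varphi_I(\eta)=\prod_{s\in I}\Big|\cos\Big(\frac12\sum_t\rho_{t-s}\eta_t\Big)\Big|.$$

This is the modulus obtained by averaging $\exp(i\sum_t\eta_tW_t)$ over the bits $(y_s)_{s\in I}$.

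Fix $k\ge0$, an event $A$ determined by times up to 0, and an event $A'$ determined by times after $k$. Write $y^-=(y_s)_{s\le0}$, $y^+=(y_s)_{s>k}$, and $\mathcal T=\{k+1,\dots,k+L\}$.

*Step 1: expansion.* Given $y$, the two events are independent. The function $F=P(A\mid y)-P(A)$ depends only on $y^-$, with $EF=0$ and $|F|\le1$. For $t>k+L$, the conditional law of $\xi_t$ depends only on $y^+$.

Expanding the conditional density $\prod_{t\in\mathcal T}\{1+\theta\xi_th(W_t)\}$ therefore gives

$$P(A'\mid y)=\sum_{T\subset\mathcal T}\theta^{|T|}F_T(y^+)\prod_{t\in T}h(W_t).$$

The $F_T(y^+)$ are the Walsh coefficients of a $[0,1]$-valued function of $(\xi_t)_{t\in\mathcal T}$, so $\sum_TF_T^2\le1$. By the Cauchy–Schwarz inequality,

$$|P(A\cap A')-P(A)P(A')|^2\le\sum_T\theta^{2|T|}EJ_T^2,\qquad J_T=E\Big[F\prod_{t\in T}h(W_t)\ \Big|\ y^+\Big].\tag{A.11}$$

Because $EF=0$, only nonempty $T$ with $\min T\le L$ contribute. We restrict attention to these sets. If $k\ge L$ there are none, and $\alpha(k+1)=0$.

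*Step 2: averaging over the future.* Let $\omega=(\omega_t)_{t\in\mathcal T}$ have i.i.d. components with law $\mu$. Let $\omega_T$ equal $\omega$ on $T$ and zero elsewhere. Denote by $e_T^-$ and $e_T^+$ the factors of $\exp(i\sum_{t\in T}\omega_tW_t)$ that involve $y^-$ and $y^+$. By (A.9),

$$J_T=E_\omega\{\chi_T(\omega)e_T^+\},\qquad |\chi_T(\omega)|=|E_{y^-}Fe_T^-|\;\varphi_{[1,k]}(\omega_T).$$

Let $\tilde\omega$ be an independent copy of $\omega$. Expanding the square and using $2|ab|\le|a|^2+|b|^2$ gives

$$EJ_T^2\le E_\omega|\chi_T(\omega)|^2\ \sup_\omega E_{\tilde\omega}\,\varphi_{(k,\infty)}(\omega_T-\tilde\omega_T).\tag{A.12}$$

Write $T=\{t_1<\dots<t_r\}$, $t_0=k$, and $n_i=t_i-t_{i-1}$. In the last product, keep only the factors with $t_{i-1}<s<t_i$ for some $i$. The $i$th group involves only $\tilde\omega_{t_i},\dots,\tilde\omega_{t_r}$, and each of its factors contains $\tilde\omega_{t_i}$ with coefficient $\pm1/2$.

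For $n_i\ge2$, Hölder's inequality and $\cos z\le e^{-z^2/2}$ on $[-\pi/2,\pi/2]$ bound the integral of this group over $\tilde\omega_{t_i}$ by

$$\frac2\pi\int_{-\pi}^{\pi}|\cos(z/2)|^{n_i-1}dz\le5n_i^{-1/2}.$$

The bound $5n_i^{-1/2}$ is trivial for $n_i=1$. Integrating in the order $t_1,\dots,t_r$ shows that the supremum in (A.12) is at most $c_T:=\prod_i5n_i^{-1/2}$.

*Step 3: near orthogonality in the past.* Fix $\omega$. The Gram matrix of the functions $\theta^{|T|/2}e_T^-$ has entries of modulus

$$\theta^{(|T|+|T'|)/2}\varphi_{(-\infty,0]}(\omega_T-\omega_{T'}).$$

Its norm is at most its largest absolute row sum. For fixed $T$, the map $T'\mapsto n=1_T-1_{T'}$ is injective, and $|n|_0\le|T|+|T'|$. Since $EF^2\le1$, it follows that

$$\sum_T\theta^{|T|}|E_{y^-}Fe_T^-|^2\le\Sigma:=\sum_{n\in\{-1,0,1\}^{\mathcal T}}\theta^{|n|_0/2}\varphi_{(-\infty,0]}\big((n_t\omega_t)_t\big).$$

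Put $M=\max_T\theta^{|T|}c_T\,\varphi_{[1,k]}(\omega_T)^2$. Neither $M$ nor $\Sigma$ depends on $A$ or $A'$. By (A.11) and (A.12), the mixing coefficient of $P_\rho$ satisfies

$$\alpha_\rho(k+1)^2\le E_\omega(M\Sigma).\tag{A.13}$$

*Step 4: averaging over $\rho$.* Choose $\theta_0\le0.01$ with $1+2\sqrt{\theta_0}\le\lambda^{-1/8}$. Norms below are taken over $\omega$ and uniform $\rho$.

For each $T$, apply Lemma A.3 with $t_*=\min T$ and $I=[1,k]$. Bounding the maximum by a sum gives

$$\|M\|_4^4\le\lambda^k\sum_T\theta^{4|T|}c_T^4\le\lambda^k\sum_{r\ge1}\Big\{(5\theta)^4\sum_{n\ge1}n^{-2}\Big\}^r\le\lambda^k.$$

In $\Sigma$, consider vectors $n$ whose first nonzero index is $L+1-j$, with $j\ge1$. Lemma A.3 with $I=[1-j,0]$ bounds the $L^2$ norm of their $\varphi$ factor by $\lambda^{j/2}$. Their weights $\theta^{|n|_0/2}$ sum to at most $(1+2\sqrt\theta)^{k+j}$. The remaining vectors satisfy the same bounds with $j=0$. Hence

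$$\|\Sigma\|_2\le\sum_{j\ge0}(1+2\sqrt\theta)^{k+j}\lambda^{j/2}\le c\lambda^{-k/8}.$$

Now (A.13) gives $\operatorname{Av}_\rho\,\alpha_\rho(k+1)^2\le c\lambda^{k/8}$. Apply Markov's inequality to $\sum_{k\ge0}\lambda^{-k/16}\alpha_\rho(k+1)^2$. For at least three quarters of all $\rho$, we obtain $\alpha_\rho(k+1)\le c\lambda^{k/32}$ simultaneously for all $k$. Together with $\alpha_\rho\le1/4$, this is Assumption 1 with an absolute $\tau_0$. ■

**Proof of Theorem 2.** Define the *gain* of a forecast $\hat y$ of $y$ as $E(2y-1)(2\hat y-1)$. Its error probability is $(1-\text{gain})/2$. We prove separate lower bounds for the two terms in (2) and take the larger.

*Step 1: explanatory variables.* This is the classical hypercube argument. For $u\ge2$, take i.i.d. data with $x_{1t}$ standard normal. Independently, let $x_{2t}$ be uniform on the first $u-1$ unit vectors and their negatives. For a vector $\sigma$ of $u-1$ signs, padded with zeros, set

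$$P(y_t=1\mid x_t)=\tfrac12(1+\theta\sigma'x_{2t}),\qquad\theta=\tfrac14\sqrt{(u-1)/N}.$$

The $y_t$ are fair bits, so Assumptions 1–4 hold. The rule $I[x_{1t}+\sigma'x_{2t}>0]$ has gain above $0.68\,\theta$.

Sample laws that differ in one sign have Kullback–Leibler divergence at most $3N\theta^2/(u-1)=3/16$. Their total variation distance is therefore below $0.31$. On average over $\sigma$, every forecaster has gain below $0.31\,\theta$, and so has excess risk at least $c\sqrt{u/N}$.

For $u=1$, use the same argument with $\sigma\operatorname{sign}(x_{1t})$ in place of $\sigma'x_{2t}$, with $\theta=1/(4\sqrt N)$ and the rule $I[\sigma x_{1t}>0]$.

*Step 2: a linear rule that exploits the lags.* Let $L=\lfloor\min(v,N^{2/3})\rfloor$. If $L$ is below any given absolute constant, Step 1 suffices, so assume that $L$ is large. Use model (6) with

$$\theta=\theta_1L^{3/4}N^{-1/2},$$

where the absolute constant $\theta_1\le\theta_0$ is chosen below.

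Let $\mathcal R$ consist of those $\rho$ that satisfy the conclusion of Proposition 3 and have $|\sum_j\rho_j|\le2\sqrt L$. By Chebyshev's inequality, $\mathcal R$ contains at least half of all sign vectors.

The rule $I[x_{1t}+W_t>0]$ belongs to $H(u,v)$. For standard normal $Z$, its gain is

$$\theta\sum_wP(W_t=w)\,h(w)\,P(|Z|>|w|).$$

By the local limit theorem for the binomial law, uniformly on $\mathcal R$ we have $P(W_t=0)\ge cL^{-1/2}$. The ratios $P(W_t=w)/P(W_t=0)$ are uniformly bounded and tend to 1 for each fixed $w$. Moreover, $h(0)=1$, $h$ vanishes at odd integers, and $2\sum_{j\ge1}P(|Z|>2j)<0.1$. For large $L$, the gain is therefore at least $c_1\theta L^{-1/2}$.

*Step 3: the gain of an arbitrary forecaster.* By (6), this gain is $\theta E_\rho\{\chi h(W_{N+1})\}$, where $E_\rho$ is expectation under $P_\rho$. Here $\chi$ is the average of $(2\hat y_{N+1}-1)\operatorname{sign}(x_{1,N+1})$ over $x_{1,N+1}$, the variables $Z_1,\dots,Z_N$, and the forecaster's randomization. It is a function of $(y_t,\xi_t)_{t=1}^N$, is bounded by 1, and does not depend on $\rho$.

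Let $P_0$ be the law with $\theta=0$. For $y$ and $\xi_1,\dots,\xi_N$, the likelihood ratio of $P_\rho$ to $P_0$ is $\mathcal L_1\mathcal L_2$, where

$$\mathcal L_1=\prod_{t=1}^{N-L}\{1+\theta\xi_th(W_t)\},\qquad\mathcal L_2=\prod_{t=N-L+1}^{N}\{1+\theta\xi_th(W_t)\}.$$

The vector $Y=(y_{N-L+1},\dots,y_N)$ determines $W_{N+1}$ and is independent of $\mathcal L_1$ under $P_\rho$. We split the gain according to the event $\mathcal E=\{\mathcal L_1\le e^{L/100}\}$.

By (A.10), $E_\rho\ln\mathcal L_1\le8N\theta^2L^{-1/2}=8\theta_1^2L$. The negative part of $\ln\mathcal L_1$ has expectation at most $E_\rho\mathcal L_1^{-1}=1$. Markov's inequality and independence give

$$E_\rho\{|h(W_{N+1})|\,I[\mathcal E^c]\}\le800\,(8\theta_1^2+L^{-1})\,L^{-1/2}.\tag{A.14}$$

On $\mathcal E$, change measure to $P_0$ and average over $\rho$. We must bound

$$\operatorname{Av}_\rho E_0\big\{I[\rho\in\mathcal R]\,I[\mathcal E]\,\mathcal L_1\,\chi\,\mathcal L_2\,h(W_{N+1})\big\}.\tag{A.15}$$

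Condition on all the $\xi_t$ and on the bits preceding $Y$. Then $Y$ is uniform, $\chi$ depends only on $Y$, and the first three factors depend only on $\rho$.

By (A.9), $\mathcal L_2h(W_{N+1})$ is a signed mixture, of total absolute mass $(1+\theta)^L$, of functions $\exp(i\sum_t\eta_tW_t)$. The mixing measure does not depend on $\rho$ or $Y$. In each function, the support of $\eta$ ends at $N+1$, and $\pi/4\le|\eta_{N+1}|\le3\pi/4$. Each contributes a term

$$\operatorname{Av}_\rho E_Y\Big\{F(\rho)\,\chi(Y)\exp\Big(i\sum_{s=N-L+1}^Ny_s\sum_t\rho_{t-s}\eta_t\Big)\Big\},\qquad|F|\le e^{L/100},$$

where $F$ includes the first three factors and the phase due to earlier bits.

Apply the Cauchy–Schwarz inequality in $Y$, and then Lemma A.3 for fixed $\tilde\rho$. The squared modulus of the term is at most

$$e^{L/50}\operatorname{Av}_{\tilde\rho}\operatorname{Av}_\rho\prod_{s=N-L+1}^N\Big|\cos\Big(\frac12\sum_t(\rho_{t-s}-\tilde\rho_{t-s})\eta_t\Big)\Big|\le e^{L/50}\lambda^L.$$

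Thus (A.15) has modulus at most $(1.01\,e^{1/100}\lambda^{1/2})^L\le e^{-L/100}$.

Combining this with (A.14), the forecaster's gain, averaged over $\mathcal R$, is at most

$$\theta\big\{800(8\theta_1^2+L^{-1})L^{-1/2}+2e^{-L/100}\big\}.$$

For a small absolute $\theta_1$ and large $L$, this is at most $c_1\theta L^{-1/2}/2$. Comparison with Step 2 shows that some $\rho\in\mathcal R$ gives excess risk at least

$$c_1\theta L^{-1/2}/4=c\,L^{1/4}N^{-1/2}.$$

Together with Step 1, this proves the first assertion.

*Step 4: fitted linear rules.* The quantity $E\,R(\hat b)$ is the error probability of the fitted rule on an independent copy of the series. In all the models above, the lagged outcomes of that copy are fair bits independent of the training data. Step 1 is therefore unchanged. In Step 3, let $Y$ be the last $L$ outcomes of the copy, and average its older outcomes into $\chi$. Let $\mathcal L_1$ be the likelihood ratio for all $N$ training periods, and put $\mathcal L_2=1$. The same estimates apply. ■
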